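# On the Limits of Index Policies for Multi-Armed Bandit with Impatient Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Multi-Armed Bandit (MAB) with impatient arms, an arm leaves after being skipped for too many consecutive rounds. The standard UCB algorithm is known to fail in this model when the best arm has patience $O((\ln T)^\theta)$ with $\theta<1$. We ask whether a better index can repair it. We consider all deterministic policies that score each arm by a function of its pull count and empirical mean, nondecreasing in the mean. The function may depend on the arm, the horizon $T$ and the patience, but not on the current round. With $K$ Gaussian arms, one of patience $m$ and the rest never leaving, every such policy has worst-case regret $\tilde\Omega(\sqrt{KT}+K^{1/3}T^{2/3}m^{-1/6})$. These policies therefore need patience $\tilde\Omega(T/K)$ to reach regret $\tilde O(\sqrt{KT})$, whereas successive elimination needs only $K$. We give an index policy that matches the bound up to logarithmic factors for all $m\ge K^2$. For $m\ge\max\{K^2,80K\}$ we also determine, up to logarithmic factors, the trade-off between the regrets of such a policy with and without an impatient arm.

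## 1. Introduction

Many bandit algorithms compute a score for each arm and pull the arm with the highest score. Often the score depends only on the arm's pull count, its empirical mean, and constants fixed in advance. Examples are UCB with a fixed confidence level (Lattimore & Szepesvári, 2020), the index of Lai (1987), MOSS (Audibert & Bubeck, 2009), and the discounted index of Gittins (1979) under Gaussian priors.

Shao & Fang (2024) introduced a model in which arm $k$ leaves permanently once it has been skipped $m_k$ times in a row. Regret is still measured against the best arm, even after it has left.

**Example (Task Dispatch).** A platform stores each contractor's job count and average rating, and sends each job to the contractor with the highest score. A weaker contractor who receives a few good ratings may stay on top for a long time. Meanwhile the best contractor gets no work and quits. The platform would like to prevent this by changing only its scoring formula.

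Shao & Fang prove two results about UCB with confidence parameter $1/T^2$. Its regret is $T^{1-o(1)}$ if the best arm has patience $O((\ln T)^\theta)$ with $\theta<1$ and some other arm never leaves (their Theorem 3.5). Its regret is logarithmic if the patience of the best arm exceeds $\sum_{k\ne k^*}\lceil16\Delta_k^{-2}\ln T\rceil$ (their Theorem D.1). They also observe that Successive Elimination (SE; Even-Dar et al., 2006) keeps its usual $\tilde O(\sqrt{KT})$ regret whenever every patience is at least $K$.

This leaves two questions. *1) Is the failure caused by the particular UCB formula, or does every score of this kind fail? 2) What is the best score for a given patience?*

### 1.1. Our Contributions

We study *monotone index policies*, the class described in the abstract and formalized in Definition 2.1. Rewards are Gaussian, and regret is taken in the worst case over means in $[0,1]$.

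- We prove that one arm of patience $m$, competing with arms that never leave, forces regret $\tilde\Omega(\sqrt{KT}+K^{1/3}T^{2/3}m^{-1/6})$ on every monotone index policy. The policy may know which arm is impatient, and the index need not be continuous.
- We prove a trade-off. If such a policy has regret $\mathcal R_\infty$ without departures and $\mathcal R_m$ with the impatient arm, then $\mathcal R_\infty\mathcal R_m^2=\tilde\Omega(KT^2/\sqrt m)$.
- We design index policies that attain the first bound for $m\ge K^2$, and the trade-off for $m\ge\max\{K^2,80K\}$, up to logarithmic factors.
- We show that storing one more number per arm removes the obstruction. An index that also uses its own previous value achieves $\tilde O(\sqrt{KT})$ regret once every patience is at least a constant multiple of $K$.

For two arms and $160\le m\le cT/\ln T$, the worst-case regrets compare as follows.

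| Policy | Regret with one arm of patience $m$ |
|---|---|
| SE (previously known) | $\tilde\Theta(T^{1/2})$ |
| Best monotone index policy | $\tilde\Theta(T^{2/3}m^{-1/6})$ |
| Best monotone index policy with $\mathcal R_\infty=\tilde O(\sqrt T)$ | $\tilde\Theta(T^{3/4}m^{-1/4})$ |
| UCB with confidence parameter $1/T^2$ | $\tilde\Omega(Tm^{-1/2})$ |

### 1.2. Related Work

The closest result is Theorem 3.5 of Shao & Fang (2024). We take from it the basic mechanism, in which a streak of pulls of a patient arm drives out the best arm, and the use of Brownian motion to analyze it. That theorem treats one index, sub-logarithmic patience and fixed means. Ours treats every monotone index and every patience, in the worst case over the means.

Boone (2023) shows that UCB and other sufficiently regular index policies pull a suboptimal arm in arbitrarily long bursts. That result is asymptotic and has no departures. Gore & Kalyanakrishnan (2026) study indices that use only an arm's own history and are refreshed only when it is pulled. They show that the lack of a clock obstructs polylogarithmic rates. Our indices may be tuned to the horizon, and they can be near-optimal when no arm leaves.

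Fan & Glynn (2021) show that optimized bandit algorithms have heavy regret tails. Simchi-Levi et al. (2022) reshape the exploration bonus to make the tails light, and we reshape it for a different purpose. Ben-Porat & Torkan (2023) study arms that depart when they miss an exposure quota.

## 2. Preliminaries

There are $K\ge2$ arms and $T\ge\max\{K,3\}$ rounds. We write $L=\ln T$, and $c,C$ denote positive absolute constants. The $n$-th pull of arm $k$ returns $\mu_k+Z_{k,n}$, where $\boldsymbol\mu\in[0,1]^K$ and the $Z_{k,n}$, $n\ge1$, are independent standard Gaussians. Let $\hat\mu_{k,n}$ be the mean of the first $n$ rewards of arm $k$, and put $Y_{k,n}=\hat\mu_{k,n}-\mu_k$. Let $a_t$ be the arm pulled in round $t$, and $T_k(t)$ the number of pulls of arm $k$ in the first $t$ rounds.

Arm $k$ has patience $m_k\in\mathbb N^+\cup\{\infty\}$. It becomes unavailable forever after $m_k$ consecutive rounds without a pull. With $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, the regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$.

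**Definition 2.1.** A *monotone index policy* is given by functions $f_k:\mathbb N^+\times\mathbb R\to\mathbb R$, $k\in[K]$, that are nondecreasing in their second argument. Set $I_k(0)=+\infty$ and $I_k(n)=f_k(n,\hat\mu_{k,n})$. In round $t$ the policy pulls the available arm with the largest $I_k(T_k(t-1))$, breaking ties toward the smallest label. The functions may depend on $K$, $T$ and the patience level $m$ under consideration.

For a fixed policy $\pi$ we use three worst-case regrets, each a supremum over $\boldsymbol\mu\in[0,1]^K$:

- $\mathcal R_\infty(\pi)$ is for the patience vector $(\infty,\dots,\infty)$.
- $\mathcal R_m(\pi)$ is for the patience vector $(m,\infty,\dots,\infty)$.
- $\mathcal R_{\ge m}(\pi)$ also takes the supremum over all patience vectors with $\min_km_k\ge m$.

Thus $\mathcal R_{\ge m}\ge\max\{\mathcal R_\infty,\mathcal R_m\}$.

Define the running minimum $M_k(n)=\min_{0\le i\le n}I_k(i)$. Running minima govern the order of the pulls, as is familiar from the theory of Gittins indices (Weber, 1992).

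**Lemma 2.2.** *Suppose the $(j+1)$-th pull of arm $k$ is made while another arm $l$ is available and has been pulled at most $i$ times. Then $M_k(j)\ge M_l(i)$, and the inequality is strict if $l<k$.*

*Proof.* Let $0\le j'\le j$. At the $(j'+1)$-th pull of arm $k$, arm $l$ was available and had some count $i'\le i$. Hence $I_k(j')\ge I_l(i')\ge M_l(i)$, and the first inequality is strict if $l<k$. Minimize over $j'$. □

The proof uses only the selection rule, so the lemma holds for arbitrary index sequences $I_k(\cdot)$.

## 3. Hardness of the Problem for Index Policies

### 3.1. Negative Results for Every Monotone Index

Our main theorem says that a policy which protects an arm of patience $m$ must over-explore arms whose gap is of order $1/\sqrt m$. Define
$$g_*=\frac1{100\sqrt m},\qquad \boldsymbol\mu^{(m)}=\Big(\tfrac34,\ \tfrac34-g_*,\ \dots,\ \tfrac34-g_*\Big).$$

**Theorem 3.1.** *There is an absolute constant $c_0\in(0,1/27]$ with the following property. Let $\pi$ be a monotone index policy, and let $m,n$ be positive integers with $10^{10}m\le n\le T$. If*
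$$\mathcal R_m(\pi)\le\frac{c_0T}{\sqrt{nL}},$$
*then the regret of $\pi$ on $\boldsymbol\mu^{(m)}$ satisfies*
$$R_T\ge\frac{\min\{T,(K-1)n\}}{500\sqrt m}.$$
*This holds under each of the patience vectors $(\infty,\dots,\infty)$ and $(m,\infty,\dots,\infty)$.*

*Proof Sketch of Theorem 3.1.* A change of measure shows that an arm with gap of order $1/\sqrt n$ must be allowed $n$ pulls. We then repeatedly enlarge this gap by a factor $5/4$, giving up a few pulls each time.

Suppose arms with gap $g$ are allowed to continue, but an arm with gap $5g/4$ is often stopped. The boundary that stops it must then stay in a strip of width $O(g)$ for many pulls. If $g\ll1/\sqrt m$, the boundary moves less than the empirical mean fluctuates over $m$ pulls. So empirical means often cross it downward and later stay above it for $m$ pulls.

Now lower the mean of arm 1 by $g/2$. The same boundary no longer stops the weaker arm, and each such return produces a streak that drives arm 1 out. A second-moment argument, integrated over the weaker arm's mean, shows that this costs more than $\mathcal R_m(\pi)$. Hence the gap can be enlarged until it reaches $g_*$. □

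Appendix A contains the full proof, together with the proofs of the next two corollaries.

**Corollary 3.2.** *For every $m\ge1$ and every monotone index policy $\pi$,*
$$\min\{\mathcal R_\infty(\pi),\mathcal R_m(\pi)\}\cdot\mathcal R_m(\pi)^2\ \ge\ \frac{cKT^2}{L\sqrt m},\tag{1}$$
$$\mathcal R_m(\pi)\ \ge\ c\left(\sqrt{KT}+\Big(\frac{KT^2}{L\sqrt m}\Big)^{1/3}\right).\tag{2}$$

In particular, $\mathcal R_m(\pi)\le\kappa\sqrt{KT}$ requires $m\ge cT/(K\kappa^6L^2)$.

### 3.2. Consequences for UCB

Policies with the usual gap-dependent guarantee obey a stronger bound.

**Corollary 3.3.** *Let $A\ge1$. Suppose a monotone index policy $\pi$ satisfies $R_T\le\sum_{k:\Delta_k>0}A/\Delta_k$ for all $\boldsymbol\mu\in[0,1]^K$ when no arm leaves. If $T\ge CKAm$, then*
$$\mathcal R_m(\pi)\ge\frac{cT}{\sqrt{AmL}}.$$
*In particular, UCB with index $\hat\mu_{k,n}+\sqrt{4L/n}$ has $\mathcal R_m\ge cT/(L\sqrt m)$ for $1\le m\le cT/(KL)$.*

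The worst-case regret of UCB is therefore $T^{1-o(1)}$ for fixed $K$ and every patience $m=T^{o(1)}$.

## 4. Our Algorithms

Put $\omega=\sqrt{6L}$, $\omega_n=\omega/\sqrt n$ and $\ln_+x=\max\{\ln x,0\}$. The algorithms use $T$ and a lower bound $m$ on the patience. Their regret upper bounds also hold for independent, centered, 1-sub-Gaussian noise. The proofs are in Appendix B.

### 4.1. Sloped-UCB Algorithm

A streak lasts while an arm's index stays above its previous minimum. Over $r\le n$ further pulls, the empirical mean moves by about $\sqrt r/n$. We add a term to the bonus that falls by about $dr/n$ over the same pulls, so that streaks end after about $1/d^2$ pulls.

**Algorithm 1 (Sloped-UCB).** The inputs are $T$, $m$ and an integer $N\in[T]$. Run the index policy with
$$I_k(n)=\hat\mu_{k,n}+2\omega_n+d\ln_+\frac Nn,\qquad d=\omega\Big(\frac{300K}m+\frac2{\sqrt m}\Big).$$
In the *committing version*, the first arm to receive $N+1$ pulls is pulled in all remaining rounds.

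The committing version is also a monotone index policy. Its index is $\arctan I_k(n)$ for $1\le n\le N$ and $2$ for $n>N$.

**Theorem 4.1.** *Let $m\ge80K$ and $\beta=K/\sqrt m+K^2/m$. Sloped-UCB satisfies*
$$\mathcal R_\infty\le C\sqrt L\big(\sqrt{KT}+\beta N\big),\qquad \mathcal R_m\le C\sqrt L\Big(\sqrt{KT}+\beta N+\frac T{\sqrt N}\Big).$$
*The committing version satisfies the second bound with $\mathcal R_{\ge m}$ in place of $\mathcal R_m$.*

### 4.2. Matching the Lower Bounds

**Corollary 4.2.** *(a) For every $m\ge K$, some monotone index policy satisfies*
$$\mathcal R_{\ge m}\le C\sqrt L\left(\sqrt{KT}+\Big(\frac K{\sqrt m}+\frac{K^2}m\Big)^{1/3}T^{2/3}\right).$$
*Hence, for $m\ge K^2$, the infima of both $\mathcal R_m$ and $\mathcal R_{\ge m}$ over monotone index policies are*
$$\tilde\Theta\big(\sqrt{KT}+K^{1/3}T^{2/3}m^{-1/6}\big).$$

*(b) Let $m\ge\max\{K^2,80K\}$ and $\sqrt{KT}\le r\le(KT^2/\sqrt m)^{1/3}$. For a suitable $N$, Sloped-UCB satisfies*
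$$\mathcal R_\infty\le C\sqrt L\,r,\qquad\mathcal R_m\le C\sqrt L\Big(\frac{KT^2}{r\sqrt m}\Big)^{1/2}.$$
*Thus (1) is tight up to logarithmic factors throughout this range.*

### 4.3. Extension: Allowing an Index to Remember Its Value

The count and the empirical mean are a sufficient statistic for a Gaussian arm. Even so, the lower bound fails once the index can also use its own previous value.

**Algorithm 2 (Tracking-UCB).** Put $\delta_n=\omega_n-\omega_{n+1}$. Select arms as in Definition 2.1, using $I_k(0)=+\infty$, $I_k(1)=\hat\mu_{k,1}+4\omega_1$ and
$$I_k(n+1)=\begin{cases}I_k(n)-7\delta_n,&\text{if }I_k(n)\ge\hat\mu_{k,n}+4\omega_n,\\ I_k(n)-\delta_n,&\text{otherwise.}\end{cases}$$

**Proposition 4.3.** *If $m\ge7000K$, Tracking-UCB satisfies $\mathcal R_{\ge m}\le C\sqrt{KTL}$.*

## References

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, 2009.

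Ben-Porat, O. and Torkan, R. Learning with exposure constraints in recommendation systems. arXiv:2302.01377, 2023.

Boone, V. The sliding regret in stochastic bandits: Discriminating index and randomized policies. arXiv:2311.18437, 2023.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

Gittins, J. C. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2):148–177, 1979.

Gore, A. and Kalyanakrishnan, S. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *The Annals of Statistics*, 15(3):1091–1114, 1987.

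Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Shao, Y. and Fang, Z. On multi-armed bandit with impatient arms. In *International Conference on Machine Learning*, PMLR 235:44429–44473, 2024.

Simchi-Levi, D., Zheng, Z., and Zhu, F. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.

Weber, R. On the Gittins index for multiarmed bandits. *The Annals of Applied Probability*, 2(4):1024–1033, 1992.

## A. Proofs for the Lower Bounds

Fix a monotone index policy $\pi$ and write $\rho=\mathcal R_m(\pi)$. The patience vector is $(m,\infty,\dots,\infty)$ unless stated otherwise. Put $H=\lfloor T/2\rfloor$ and $\mathcal W=\{T_1(T)>H\}$. On $\mathcal W$, arm 1 receives at least $T/2$ pulls. On $\mathcal W^c$, the other arms together receive at least $T/2$ pulls.

For $u\in[0,1]$, let $\lambda(u)\in\mathbb R$ be a median of $M_1(H)$ when $\mu_1=u$. For $k\ge2$ define
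$$q_k(x,u,j)=\Pr\nolimits_{\mu_k=x}\big(M_k(j)>\lambda(u)\big).$$
Each sequence $M_k(\cdot)$ is a function of arm $k$'s reward sequence alone, so these sequences are independent across arms. For fixed noise, $M_k(j)$ is nondecreasing in $\mu_k$. Hence $q_k$ is nondecreasing in $x$.

### A.1. Two Consequences of Small Regret

**Lemma A.1.** *Let $g>0$, $u\pm g\in[0,1]$ and $\varepsilon=2\rho/(gT)$. For all $k\ge2$ and $n\ge1$,*
$$1-q_k(u-g,u,n)\le2\varepsilon+2e^{2ng^2}\sqrt\varepsilon.$$

*Proof.* Under $P$, let $\mu_1=u$ and let all other means be $u-g$. Obtain $P'$ by changing $\mu_k$ to $u+g$. Both instances have regret at most $\rho$, so $P(\mathcal W^c)\le\varepsilon$ and $P'(\mathcal W)\le\varepsilon$.

Let $\mathcal E\subseteq\mathcal W$ be the event that arm 1 receives its $(H+1)$-th pull while arm $k$ has been pulled at most $n$ times. This event depends on arm $k$ only through its first $n$ rewards. The likelihood ratio of $P$ to $P'$ for those rewards has second moment $e^{4ng^2}$ under $P'$. By Cauchy–Schwarz, $P(\mathcal E)\le e^{2ng^2}\sqrt\varepsilon$.

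On $\mathcal W\setminus\mathcal E$, the $(n+1)$-th pull of arm $k$ precedes the $(H+1)$-th pull of arm 1. Lemma 2.2 then gives $M_k(n)>M_1(H)$. Therefore
$$\{M_k(n)\le\lambda(u)\le M_1(H)\}\subseteq\mathcal W^c\cup\mathcal E.$$
By independence, the left side has $P$-probability at least $\frac12(1-q_k(u-g,u,n))$. □

Say that arm $k$ has a *streak above* $\lambda$ if $M_k(j+m)=M_k(j)>\lambda$ for some $j\ge1$. This is a property of its reward sequence.

**Lemma A.2.** *Let $0\le y<v\le1$ and $k\ge2$. When $\mu_k=y$, arm $k$ has a streak above $\lambda(v)$ with probability at most $4\rho/((v-y)T)$.*

*Proof.* Let $\mu_1=v$ and let all other means be $y$. Suppose that
$$M_k(j+m)=M_k(j)>\lambda(v)\ge M_1(H).$$
We show that $\mathcal W$ fails.

Assume instead that $\mathcal W$ holds. Since $M_k(j+m)>M_1(H)$, Lemma 2.2 shows that the $(j+m+1)$-th pull of arm $k$ precedes the $(H+1)$-th pull of arm 1. So arm 1 is available throughout pulls $j+1,\dots,j+m+1$ of arm $k$. Its patience is $m$, so it is pulled at some point between the first and last of these. Let this be its $(i+1)$-th pull. Two applications of Lemma 2.2 give
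$$M_k(j)>M_1(i)\ge M_k(j+m),$$
a contradiction.

By independence, $\Pr(\mathcal W^c)$ is at least half the probability of a streak. Finally, $\rho\ge\Pr(\mathcal W^c)(v-y)T/2$. □

### A.2. Enlarging the Gap

For given $n$ and $g$, define
$$b(g)=\left\lceil\frac{2ng}{\sqrt m}+\frac{10^{14}n^2\rho^2}{mT^2}\right\rceil,\qquad\ell(g)=2m\,(b(g)+1),\qquad\eta(g)=\frac{512}{ng^2}+\frac{16\rho}{gT}.$$

**Lemma A.3.** *Let $k\ge2$, $g\ge10^4/\sqrt n$, $3g/2\le u\le1$ and $p\ge0.999$. Let $j\le n$ be an integer with $j-\ell(g)\ge n/2$. Suppose that*
$$q_k(w-g,w,j)\ge p\qquad\text{for both }w=u\text{ and }w=u-g/2.$$
*Then*
$$q_k\big(u-\tfrac54g,\ u,\ j-\ell(g)\big)\ge p-\eta(g).$$

*Proof.* Write
$$x=u-\tfrac54g,\qquad v=u-\tfrac12g,\qquad j_0=j-\ell(g),\qquad b=b(g),\qquad h=\frac{\sqrt m}{2n}.$$
Then $b\ge g/h$. Since $m\le\ell(g)\le n$, we also have $h\le g/8$.

We use a single noise sequence $Y_i=Y_{k,i}$ for all values of the mean of arm $k$. Because $\operatorname{Cov}(Y_i,Y_{i'})=\min\{1/i,1/i'\}$, this sequence has the law of a standard Brownian motion evaluated at the times $1/i$. In particular, its increments over non-overlapping intervals are independent.

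*Step 1: streaks are rare.* Let $\mathcal S$ be the event that $M_k(j)>\lambda(v)$ when the mean is $v-g=x-g/4$. By hypothesis, $\Pr(\mathcal S)\ge p$. On $\mathcal S$, the same inequality holds for every mean $y\ge x-g/4$.

Let $\mathcal T=\{|Y_i|\le g/16\text{ for all }i\ge n/2\}$. Doob's maximal inequality gives
$$\Pr(\mathcal T^c)\le\frac{512}{ng^2}\le0.001.$$

Let $\Gamma$ be the random set of $y\in[x-g/4,\,x+g/2]$ for which arm $k$, with mean $y$, has a streak above $\lambda(v)$. Every $y$ in this interval satisfies $y\ge0$ and $v-y\ge g/4$. Write $|\cdot|$ for Lebesgue measure. Lemma A.2 and Fubini's theorem give
$$\Pr(x\in\Gamma)\le\frac{16\rho}{gT},\qquad\mathbb E|\Gamma|\le\frac{12\rho}T.\tag{3}$$

We will use the following criterion. Suppose $\mathcal S$ holds, $y\in[x-g/4,x+g/2]$ and $1\le t\le j$. With mean $y$,
$$M_k(t)\le\lambda(u)\ \text{ and }\ I_k(i)>\lambda(u)\text{ for all }t<i\le t+m\quad\Longrightarrow\quad y\in\Gamma.\tag{4}$$
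Indeed, these conditions give $M_k(t+m)=M_k(t)\ge M_k(j)>\lambda(v)$.

*Step 2: if the conclusion fails, a boundary stays in a narrow strip.* Define the deterministic boundary
$$\varphi(i)=\inf\{z:f_k(i,z)>\lambda(u)\}\in[-\infty,\infty].$$
By monotonicity, $f_k(i,z)>\lambda(u)$ for $z>\varphi(i)$, and $f_k(i,z)\le\lambda(u)$ for $z<\varphi(i)$.

We have $\varphi(i)\le u-g=x+g/4$ for all $1\le i\le j$. Otherwise, an arm with mean $u-g$ would have $I_k(i)\le\lambda(u)$ with probability at least $1/2$, contrary to the hypothesis.

Assume from now on that the conclusion is false. With mean $x$, the event $\{M_k(j_0)\le\lambda(u)\}$ then has probability greater than $1-p+\eta(g)$. By Step 1, it intersects $\mathcal S\cap\mathcal T\cap\{x\notin\Gamma\}$. On an outcome in this intersection, (4) shows that $I_k(i)\le\lambda(u)$ for some $i\in(j_0,j_0+m]$. For that $i$,
$$\varphi(i)\ge x+Y_i\ge x-g/16.$$
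Consequently the deterministic nondecreasing function $\Phi(t)=\max_{j_0<i\le t}\varphi(i)$ satisfies
$$x-g/16\le\Phi(t)\le x+g/4\qquad\text{for }j_0+m\le t\le j.\tag{5}$$

Put $t_i=j_0+2mi$ for $1\le i\le b+1$, so that $t_{b+1}=j$. Call $i\in[b]$ *flat* if $\Phi(t_{i+1})\le\Phi(t_i)+h$. By (5), at most $5g/(16h)\le b/2$ values of $i$ are not flat.

*Step 3: each flat block produces streaks.* For flat $i$, choose a deterministic $s_i\in(j_0,t_i]$ with $\varphi(s_i)=\Phi(t_i)$. Define
$$J_i=\big(\Phi(t_i)-Y_{t_i}-h,\ \ \Phi(t_i)-Y_{t_i}\big),$$
$$\mathcal F_i=\mathcal S\cap\mathcal T\cap\{Y_{s_i}\le Y_{t_i}\}\cap\{Y_t>Y_{t_i}+2h\text{ for all }t_i+m<t\le t_{i+1}\}.$$

We claim that $J_i\subseteq\Gamma$ on $\mathcal F_i$. Let $y\in J_i$.

- By (5), the event $\mathcal T$ and $h\le g/8$, we have $y\in[x-g/4,x+g/2]$.
- Since $y+Y_{s_i}\le y+Y_{t_i}<\varphi(s_i)$, we have $M_k(t_i+m)\le\lambda(u)$.
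- For $t_i+m<t\le t_{i+1}$, we have $y+Y_t>\Phi(t_i)+h\ge\varphi(t)$. Hence $I_k(t)>\lambda(u)$.

The claim now follows from (4), applied at $t_i+m$.

Next we bound $\Pr(\mathcal F_i)$. Let $\sigma^2=1/t_i-1/(t_i+m)$, so that $\sigma\ge\sqrt m/n=2h$. Consider the three events
$$Y_{s_i}\le Y_{t_i},\qquad Y_{t_i+m}-Y_{t_i}>2\sigma,\qquad\min_{t_i+m<t\le t_{i+1}}(Y_t-Y_{t_i+m})\ge-\sigma.$$
They are independent. The first has probability at least $1/2$, and the second at least $0.022$. The third concerns a Brownian time interval of length at most $\sigma^2$, so by the reflection principle it has probability at least $0.68$. Together they imply the last two conditions in $\mathcal F_i$. Thus
$$\Pr(\mathcal F_i)\ge0.007-\Pr(\mathcal S^c)-\Pr(\mathcal T^c)\ge\frac1{200}.$$

*Step 4: the intervals $J_i$ have little overlap.* Let
$$V(y)=\sum_{i\text{ flat}}\mathbb I\{\mathcal F_i\}\,\mathbb I\{y\in J_i\}.$$
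By Step 3, $V$ vanishes outside $\Gamma$, and $\mathbb E\int V\ge bh/400$.

For distinct flat $i,i'$, we have $|J_i\cap J_{i'}|=(h-|D|)_+$, where $D$ is Gaussian with variance
$$\Big|\frac1{t_i}-\frac1{t_{i'}}\Big|\ge\frac{2m|i-i'|}{n^2}=8h^2|i-i'|.$$
The function $z\mapsto(h-|z|)_+$ has integral $h^2$. Bounding the density of $D$ by its maximum gives
$$\mathbb E|J_i\cap J_{i'}|\le\frac h{4\sqrt{|i-i'|}}.$$
Since $\sum_{r\le b}r^{-1/2}\le2\sqrt b$, it follows that $\mathbb E\int V^2\le bh(1+\sqrt b)\le2hb^{3/2}$. By Cauchy–Schwarz and the definition of $b$,
$$\mathbb E|\Gamma|\ \ge\ \frac{(\mathbb E\int V)^2}{\mathbb E\int V^2}\ \ge\ \frac{h\sqrt b}{320000}\ =\ \frac{\sqrt{mb}}{640000\,n}\ >\ \frac{15\rho}T.$$
This contradicts (3). □

### A.3. Completing the Proofs

*Proof of Theorem 3.1.* Let $g_s=(5/4)^s\,10^4/\sqrt n$, and let $\bar s\ge0$ be the least integer with $g_{\bar s}\ge g_*$. Then
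$$g_0\le0.1,\qquad\bar s\le3L,\qquad\sum_{s<\bar s}g_s\le5g_*.$$
For $0\le s\le\bar s$, define
$$j_s=n-\sum_{r<s}\ell(g_r),\qquad p_s=1-10^{-4}-\sum_{r<s}\eta(g_r),\qquad U_s=\Big[\tfrac12+\tfrac12\sum_{r<s}g_r,\ \tfrac34\Big].$$
Every $U_s$ contains $3/4$.

We first check the sizes of $j_s$ and $p_s$. Using $4m\le ng_s\sqrt m$ and $\rho\le c_0T/\sqrt{nL}$, we get
$$\ell(g_s)\le5ng_s\sqrt m+2\cdot10^{14}c_0^2\,n/L.$$
Summing over $s<\bar s$, and summing the two geometric series in $\eta$, gives
$$\sum_{s<\bar s}\ell(g_s)\le\frac n4+6\cdot10^{14}c_0^2\,n,\qquad\sum_{s<\bar s}\eta(g_s)\le2\cdot10^{-5}+c_0.$$
For small enough $c_0$, we therefore have $j_s\ge n/2$ and $p_s\ge0.999$ for all $s\le\bar s$.

We prove by induction on $s$ that
$$q_k(u-g_s,u,j_s)\ge p_s\qquad\text{for all }k\ge2\text{ and }u\in U_s.\tag{6}$$
For $s=0$, apply Lemma A.1. Here $\varepsilon\le c_0$, and $ng_0^2=10^8$ is an absolute constant. So the bound in that lemma is at most $10^{-4}$ when $c_0$ is a sufficiently small absolute constant. For the inductive step, let $u\in U_{s+1}$. Both $u$ and $u-g_s/2$ lie in $U_s$, and $u\ge1/2\ge3g_s/2$. Lemma A.3 gives (6) for $s+1$.

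Take $s=\bar s$ and $u=3/4$. Since $q_k$ is nondecreasing in its first argument,
$$q_k\big(\tfrac34-g_*,\tfrac34,j_{\bar s}\big)\ge0.999\qquad\text{for all }k\ge2.$$

Now run $\pi$ on $\boldsymbol\mu^{(m)}$ under either patience vector in the theorem. Let $Q$ be the number of arms $k\ge2$ with $M_k(j_{\bar s})>\lambda(3/4)$. Then $\mathbb EQ\ge0.999(K-1)$. The event $\{M_1(H)\le\lambda(3/4)\}$ is independent of $Q$ and has probability at least $1/2$.

Suppose this event occurs. If $\mathcal W$ fails, there are at least $T/2$ suboptimal pulls. If $\mathcal W$ holds, Lemma 2.2 shows that each of the $Q$ arms is pulled more than $j_{\bar s}\ge n/2$ times. In either case the number of suboptimal pulls is at least
$$\frac12\min\{T,Qn\}\ge\frac Q{2(K-1)}\min\{T,(K-1)n\}.$$
The expected number of suboptimal pulls is thus at least $\frac15\min\{T,(K-1)n\}$, and each costs $g_*$. □

*Proof of Corollary 3.2.* Let $r=\min\{\mathcal R_\infty(\pi),\rho\}$. Theorem 15.2 of Lattimore & Szepesvári (2020) states the following. For $T\ge K-1$, every policy for the ordinary unit-variance Gaussian bandit has regret at least $\frac1{27}\sqrt{(K-1)T}$ on some $\boldsymbol\mu\in[0,1]^K$. Availability is determined by past actions, so $\pi$ run under a fixed patience vector is such a policy. Hence
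$$\rho\ge r\ge\tfrac1{27}\sqrt{(K-1)T}.\tag{7}$$

Put $\nu=c_0^2T^2/(\rho^2L)$. By (7) and $c_0\le1/27$, we have $\nu\le T/(K-1)$.

If $\nu\ge10^{10}m$, Theorem 3.1 with $n=\lfloor\nu\rfloor$ gives $r\ge(K-1)\nu/(1000\sqrt m)$. Otherwise, taking the geometric mean of the two upper bounds on $\nu$ gives $\nu\le10^5\sqrt{mT/(K-1)}$. Then (7) yields $(K-1)\nu/\sqrt m\le27\cdot10^5\,r$.

In both cases $r\ge cK\nu/\sqrt m$, which is (1). Inequality (2) follows from (1) and (7). □

*Proof of Corollary 3.3.* Take $n=\lceil10^{10}Am\rceil$. The assumption on $T$ gives $(K-1)n\le T$. Without departures, the regret on $\boldsymbol\mu^{(m)}$ is at most
$$100(K-1)A\sqrt m<\frac{(K-1)n}{500\sqrt m}.$$
By Theorem 3.1, it follows that $\rho>c_0T/\sqrt{nL}$.

For UCB without departures, Theorem 7.1 of Lattimore & Szepesvári (2020) gives $R_T\le\sum_{k:\Delta_k>0}(3\Delta_k+16L/\Delta_k)$. So we may take $A=19L$. □

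## B. Proofs for the Algorithms

Fix a best arm and denote it by $*$. Define
$$\mathcal G=\{|Y_{k,n}|\le\omega_n\text{ and }|Z_{k,n}|\le\omega\text{ for all }k\in[K],\ n\in[T]\}.$$
The sub-Gaussian tail bound gives $\Pr(\mathcal G^c)\le4KT\cdot T^{-3}\le4/T$.

Let *stretch $n$* consist of the rounds after the $n$-th pull of arm $*$ in which it is still available and has not been pulled again. If the $(j+1)$-th pull of another arm $k$ lies in stretch $n$, two applications of Lemma 2.2 give
$$M_*(n)\le M_k(j)\le M_*(n-1).\tag{8}$$
If $m_*\ge K$, arm $*$ receives its first pull within $K$ rounds. It can then leave only when some stretch reaches length $m_*$.

### B.1. Analysis of Sloped-UCB

On $\mathcal G$, the index of Sloped-UCB satisfies, for $n\in[T]$,
$$\mu_k+\omega_n+d\ln_+\frac Nn\ \le\ I_k(n)\ \le\ \mu_k+3\omega_n+d\ln_+\frac Nn.\tag{9}$$

**Lemma B.1.** *Run Sloped-UCB without commitment, with every patience at least $m\ge80K$. With probability at least $1-5/T$, the event $\mathcal G$ holds and arm $*$ stays available as long as every other arm has been pulled at most $N$ times.*

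*Proof.* Fix $1\le n<T$. We count the pulls in stretch $n$ that are among the first $N$ pulls of their arm. It suffices to show that there are fewer than $m$ of them. All pathwise inequalities below are on $\mathcal G$.

Consider a counted pull, say the $(j+1)$-th pull of arm $k$. By (8) and (9),
$$I_k(j)\ge M_*(n)\ge\mu^*+\omega_n+d\ln_+(N/n).$$
The upper bound in (9) then forces $j\le9n$. For $n=1$ this gives at most $10K<m$ pulls, so assume $n\ge2$.

*The best arm's index falls by little.* We have
$$n(Y_{*,n-1}-Y_{*,n})=Y_{*,n-1}-Z_{*,n}\le2\omega,\qquad n(\omega_{n-1}-\omega_n)\le\omega,\qquad n\ln\tfrac n{n-1}\le2.$$
Therefore
$$M_*(n-1)-M_*(n)\le\big(I_*(n-1)-I_*(n)\big)_+\le\frac{4\omega+2d}n.\tag{10}$$

*The other indices have a downward drift.* For $1\le i\le i+r\le N$,
$$(i+r)(Y_{k,i}-Y_{k,i+r})=rY_{k,i}-\sum_{s=i+1}^{i+r}Z_{k,s},$$
$$2(i+r)(\omega_i-\omega_{i+r})\ge r\omega_i,\qquad(i+r)\ln\frac{i+r}i\ge r.$$
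Since $Y_{k,i}\ge-\omega_i$, these combine to give
$$(i+r)\big(I_k(i)-I_k(i+r)\big)\ge\sum_{s=i+1}^{i+r}(d-Z_{k,s}).\tag{11}$$

*Counting the pulls.* Put $a=36\omega+18d$. For $k\ne*$, define
$$j_k=N\wedge\inf\{i\ge1:I_k(i)\le M_*(n-1)\},\qquad S_k(r)=\sum_{s=j_k+1}^{j_k+r}(d-Z_{k,s}),$$
$$\tau_k=(N-j_k)\wedge\inf\{r\ge0:S_k(r)>a\}.$$

Suppose the $(j+1)$-th pull of arm $k$ is counted. By (8), we have $j_k\le j<N$ and $I_k(j_k)\le M_*(n-1)$. Also $I_k(i)\ge M_*(n)$ for all $i\le j$. Using $j\le9n$, (10) and (11), we get $S_k(r)\le a$ for all $0\le r\le j-j_k$. Thus $0\le j-j_k<\tau_k$, so arm $k$ contributes at most $\tau_k$ counted pulls. Moreover,
$$S_k(\tau_k)\le a+d+\omega=37\omega+19d.$$

We now condition on the reward sequence of arm $*$, and not on $\mathcal G$. The other arms remain independent. For each of them, $j_k$ and $j_k+\tau_k$ are bounded stopping times, and $\exp(d\sum_{s\le i}Z_{k,s}-d^2i/2)$ is a positive supermartingale in $i$. Optional stopping gives
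$$\mathbb E\prod_{k\ne*}\exp\Big(\frac{d^2\tau_k}2-dS_k(\tau_k)\Big)\le1.$$
By Markov's inequality, the sum of the exponents is at most $2L$, except with probability $T^{-2}$. When this bound and $\mathcal G$ both hold,
$$\sum_{k\ne*}\tau_k\ \le\ 38K+\frac{74K\omega}d+\frac{4L}{d^2}\ \le\ \frac{38m}{80}+\frac{74m}{300}+\frac m6\ <\ m.$$
A union bound over $n$ finishes the proof. □

*Proof of Theorem 4.1.* Work on the event of Lemma B.1. Its complement adds at most $5$ to the regret.

Suppose an arm with gap at most $\gamma$ is available when arm $k$ receives its $(j+1)$-th pull, with $j\ge1$. Then (9) gives
$$\Delta_k\le\gamma+3\omega_j+d\ln_+(N/j).\tag{12}$$
If (12) holds for all pulls with $j\ge1$, we may sum it using $\sum_{j\le N}\ln(N/j)\le N$ and Cauchy–Schwarz. This gives
$$\sum_t\Delta_{a_t}\le K+\gamma T+6\omega\sqrt{KT}+KdN.\tag{13}$$
Note that $Kd\le300\,\omega\beta$. It remains to choose $\gamma$ in each case.

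*No departures.* Take $\gamma=0$.

*One impatient arm.* If arm $*$ never leaves, take $\gamma=0$. Otherwise, Lemma B.1 shows that another arm received its $(N+1)$-th pull while arm $*$ was available. By (12) with $\gamma=0$, this arm has gap at most $3\omega_N$. It never leaves, so we may take $\gamma=3\omega_N$.

*The committing version.* It agrees with Sloped-UCB up to and including the first round in which some arm receives its $(N+1)$-th pull. By Lemma B.1, arm $*$ is available in all these rounds. The arm it commits to, if any, thus has gap at most $3\omega_N$. So (13) again holds with $\gamma=3\omega_N$. □

*Proof of Corollary 4.2.* (a) Let $\beta=K/\sqrt m+K^2/m$, so that $\beta\le2K$. For $m\ge80K$, use the committing version with $N=\lceil\min\{T,(T/\beta)^{2/3}\}\rceil$. Then
$$\beta N+T/\sqrt N\le2K+\sqrt T+2\beta^{1/3}T^{2/3},$$
and Theorem 4.1 gives the claim.

For $K\le m<80K$ we have $\beta\ge K/80$, and explore-then-commit suffices. Let $N=\lceil(T/K)^{2/3}\rceil$ and define
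$$f_k(n,z)=\begin{cases}-n,&n<N,\\-N-2+\arctan z,&n=N,\\0,&n>N.\end{cases}$$
This monotone index policy makes $N$ round-robin sweeps, in which no arm is skipped $K$ times in a row. It then commits to the empirically best arm. Its regret is at most $KN+2\omega_NT+4\le C\sqrt L\,K^{1/3}T^{2/3}$.

For $m\ge K^2$ we have $\beta\le2K/\sqrt m$, so the upper bound matches (2) up to logarithmic factors.

(b) Take $N=\lceil r\sqrt m/K\rceil$. The assumed range of $r$ implies $m\le T/K$ and $1\le r\sqrt m/K\le T/K$, so $N\in[T]$. We have $\beta N\le4r$ and
$$\max\{r,\ T/\sqrt N\}\le\Big(\frac{KT^2}{r\sqrt m}\Big)^{1/2}.$$
Now apply Theorem 4.1. □

### B.2. Analysis of Tracking-UCB

*Proof of Proposition 4.3.* We first show that on $\mathcal G$, for $n\in[T]$,
$$\omega_n\le I_k(n)-\mu_k\le7\omega_n.\tag{14}$$
This is immediate for $n=1$. Assume it for $n$. If the index falls by $7\delta_n$, then $I_k(n)-\mu_k\in[3\omega_n,7\omega_n]$. If it falls by $\delta_n$, then $I_k(n)-\mu_k\in[\omega_n,5\omega_n]$. Since $\delta_n\le\omega_n/3$, in both cases
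$$I_k(n+1)-\mu_k\in[\omega_n-\delta_n,\ 7\omega_n-7\delta_n].$$
This is (14) for $n+1$.

The indices are decreasing, so $M_k=I_k$. If the $(j+1)$-th pull of arm $k$ lies in stretch $n$, then (8) and (14) give $j\le49n$. Stretch 1 therefore contains at most $50K$ pulls.

For $n\ge2$, (8) confines these values $I_k(j)$ to an interval of length at most
$$7\delta_{n-1}\le\frac{7\omega}{2(n-1)^{3/2}}.$$
Consecutive values differ by at least $\omega/(2(49n)^{3/2})$. Each arm thus contributes at most $1+7\cdot98^{3/2}<7000$ pulls to the stretch.

Hence arm $*$ never leaves on $\mathcal G$. By (14), the $(j+1)$-th pull of any arm then costs at most $7\omega_j$ for $j\ge1$. Summing gives $R_T\le K+14\omega\sqrt{KT}+4$. □

## C. Discussion on the Scope of the Results

1. **The policy class.** The lower bound does not cover indices that depend on the current round, such as UCB with a $\ln t$ bonus. It also does not cover randomized indices, indices that are not monotone in the empirical mean, or ties broken by recency.

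2. **The patience vector.** Like Theorem 3.5 of Shao & Fang (2024), the lower bound uses suboptimal arms that do not leave. It therefore applies whenever only a lower bound $m$ on the patience is known. We make no claim that it holds when all arms are known to have patience exactly $m$.

3. **The remaining gaps.** For $m\ge K^2$, the bounds in (2) and Corollary 4.2(a) differ by a factor $O(L^{5/6})$. For $K\le m<K^2$ they differ by a further factor of at most $(K^2/m)^{1/6}$, which we have not closed. The constant $c_0$ produced by the proof is extremely small, so the lower bounds describe rates and are not numerical guidance at practical horizons.
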